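# A Short Proof of the Sampling Error Bound for Approximate Distributed Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parallel Gibbs samplers for latent Dirichlet allocation (LDA) gain their speed by sampling with out-of-date topic counts. Ihler and Newman proved that, in their version of approximate distributed LDA, this causes an incorrect sample at any given step with probability at most $(e^{\epsilon}-1)/2$, where $\epsilon$ is computed when the processors synchronize. We give a short proof that uses no lemmas or outside results. Multiplying two likelihood ratios shows that, of the exact and approximate sampling distributions, one contains the other as a mixture component of weight $e^{-\epsilon/2}$. A single coin flip then couples the two samples. Under the same hypotheses, the argument gives the stronger bound $1-e^{-\epsilon/2}\le\epsilon/2$.

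**Index Terms**—topic model, Gibbs sampling, parallel processing, error analysis, coupling

## 1 Introduction

Latent Dirichlet allocation (LDA) [1] describes a collection of documents in terms of a set of shared topics. It is often fitted by collapsed Gibbs sampling [2], which updates one token at a time and is therefore slow on large corpora. Newman et al. [3] introduced approximate distributed LDA (AD-LDA), in which several processors sample at once and merge their counts periodically. Between merges, each processor draws from a slightly wrong distribution.

Ihler and Newman [4] showed that this error can be certified while the algorithm runs. They partition the data by words as well as documents, a scheme also proposed by Yan et al. [5], so that only the vector of topic totals goes out of date. Their main result [4, Theorem 5] bounds the probability of an incorrect sample by $(e^\epsilon-1)/2$, where $\epsilon$ is the distance between two count vectors in Hilbert's projective metric [6]. Their proof carries this distance from the counts to the sampling distributions and then converts it to an $L_1$ bound.

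The conversion has a literature of its own. Atar and Zeitouni [7] gave an early bound on total variation in terms of the projective metric. Reeb et al. [8] obtained the optimal bound, $\tanh(\epsilon/4)$, and Cohen and Fausti [9] derived it from the geometry of projective balls. It also follows by optimizing a convexity estimate [10], [11].

We prove the theorem of [4] without this conversion. Instead of estimating how far apart the two distributions are, we show that one of them is everywhere at least $e^{-\epsilon/2}$ times the other, and we never need to know which. Two classical ideas lie behind the argument. Hilbert's metric is the symmetrization of a one-sided distance, the Funk metric [12]. A one-sided bound between distributions yields a coupling, as in Doeblin's minorization argument [13] and the separation distance of Aldous and Diaconis [14]. Our contribution is to combine these ideas into a direct proof.

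## 2 Latent Dirichlet Allocation

We follow the notation of [4]. There are $T$ topics, a vocabulary $W$, and Dirichlet parameters $\alpha,\beta>0$. Each token in the corpus is assigned a topic. Let $N_{dt}$, $N_{wt}$ and $N_t$ count the tokens assigned to topic $t$ in document $d$, among occurrences of word $w$, and overall. Define

$$\mathbf a_{dt}=N_{dt}+\alpha,\qquad \mathbf b_{wt}=N_{wt}+\beta,\qquad \mathbf c_t=N_t+|W|\beta .$$

To update an occurrence of word $w$ in document $d$, the collapsed Gibbs sampler removes it from the counts, draws its new topic from the distribution proportional to $\mathbf a_d\mathbf b_w/\mathbf c$, and adds it back. All products, quotients and inequalities between vectors are elementwise.

## 3 Parallel Gibbs Sampling

The sampler of [4, Algorithm 4] works in rounds. In each round, processors $j=1,\dots,P$ receive blocks of tokens, no two of which share a document or a word, and resample them independently. Each vector $\mathbf a_d$ or $\mathbf b_w$ is thus used by at most one processor and is always current.

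Let $\mathbf h^j\ge 0$ be the running topic counts of block $j$, with values $\mathbf h^j_{\rm start}$ and $\mathbf h^j_{\rm end}$ at the start and end of the round. Processor $j$ replaces $\mathbf c$ by $\hat{\mathbf v}^j+\mathbf h^j$, where

$$\hat{\mathbf v}^j=\mathbf c_{\rm start}-\mathbf h^j_{\rm start}$$

is held fixed. An exact sequential sampler would finish blocks $1,\dots,j-1$ before starting block $j$. Given the same earlier samples, it would use $\mathbf c=\mathbf v^j+\mathbf h^j$, where

$$\mathbf v^j=\hat{\mathbf v}^j+\sum_{k<j}\big(\mathbf h^k_{\rm end}-\mathbf h^k_{\rm start}\big).$$

Fix a step of processor $j$, and condition on all samples that precede it in this sequential order. With the current token removed from the counts, the exact and parallel sampling distributions are

$$\mathbf p\propto\frac{\mathbf a_d\mathbf b_w}{\mathbf v^j+\mathbf h^j},\qquad\qquad \hat{\mathbf p}\propto\frac{\mathbf a_d\mathbf b_w}{\hat{\mathbf v}^j+\mathbf h^j}. \tag{1}$$

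Both $\mathbf v^j$ and $\hat{\mathbf v}^j$ count the tokens outside block $j$ by topic, with $|W|\beta$ added to each entry. They are therefore *positive vectors with equal totals*.

## 4 Bounding the Sampling Error

### 4.1 Measures of Error

At the end of the round, the algorithm reports the projective distance between $\hat{\mathbf v}^j$ and $\mathbf v^j$, which is

$$\epsilon_j=\log\frac Mm,\qquad\text{where}\quad m=\min_t\frac{\hat{\mathbf v}^j_t}{\mathbf v^j_t},\quad M=\max_t\frac{\hat{\mathbf v}^j_t}{\mathbf v^j_t}. \tag{2}$$

In [4], the probability of an incorrect sample is measured by $\frac12\|\mathbf p-\hat{\mathbf p}\|_1$, or equivalently by the largest difference $|\mathbf p(E)-\hat{\mathbf p}(E)|$ over sets of topics $E$. It can also be read literally, as the probability that suitably coupled draws from $\mathbf p$ and $\hat{\mathbf p}$ differ. We prove the bound in all three forms, without assuming their equivalence.

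### 4.2 The Error Bound

**Theorem 1:** At each step of processor $j$, given all preceding samples, an exact sample $z\sim\mathbf p$ and a parallel sample $\hat z\sim\hat{\mathbf p}$ can be drawn jointly so that

$$\Pr[z\ne\hat z]\ \le\ 1-e^{-\epsilon_j/2}. \tag{3}$$

The same bound holds for $\frac12\|\mathbf p-\hat{\mathbf p}\|_1$, and for $|\mathbf p(E)-\hat{\mathbf p}(E)|$ for every $E$.

*Proof:* Drop the index $j$, and put $\lambda=\sqrt{m/M}=e^{-\epsilon/2}$. By (2), $m\mathbf v\le\hat{\mathbf v}\le M\mathbf v$. Equal totals force $m\le1\le M$, so also $m\mathbf h\le\mathbf h\le M\mathbf h$. Adding,

$$m(\mathbf v+\mathbf h)\ \le\ \hat{\mathbf v}+\mathbf h\ \le\ M(\mathbf v+\mathbf h). \tag{4}$$

For any topics $t$ and $u$, the numerators and normalizing constants of (1) cancel in the product

$$\frac{\mathbf p_t}{\hat{\mathbf p}_t}\cdot\frac{\hat{\mathbf p}_u}{\mathbf p_u}
=\frac{\hat{\mathbf v}_t+\mathbf h_t}{\mathbf v_t+\mathbf h_t}\cdot\frac{\mathbf v_u+\mathbf h_u}{\hat{\mathbf v}_u+\mathbf h_u}
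\ \ge\ \frac mM=\lambda^2. \tag{5}$$

No choice of $t$ and $u$ can therefore make both factors on the left smaller than $\lambda$. That is,

$$\mathbf p\ge\lambda\hat{\mathbf p}\qquad\text{or}\qquad\hat{\mathbf p}\ge\lambda\mathbf p. \tag{6}$$

The claims are symmetric in $\mathbf p$ and $\hat{\mathbf p}$, so assume the first. Then $\mathbf p=\lambda\hat{\mathbf p}+(1-\lambda)\mathbf q$ for some distribution $\mathbf q$, because $\mathbf p-\lambda\hat{\mathbf p}$ is nonnegative with total $1-\lambda$. Draw $\hat z\sim\hat{\mathbf p}$ and flip an independent coin: with probability $\lambda$ set $z=\hat z$, and otherwise draw $z\sim\mathbf q$. Then $z\sim\mathbf p$ and (3) holds. The other two claims follow from $\mathbf p-\hat{\mathbf p}=(1-\lambda)(\mathbf q-\hat{\mathbf p})$, since two distributions differ by at most $2$ in $L_1$ and by at most $1$ on any event. □

Since

$$1-e^{-\epsilon_j/2}\ \le\ \frac{\epsilon_j}{2}\ \le\ \frac{e^{\epsilon_j}-1}{2},$$

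Theorem 1 contains [4, Theorem 5] for every value of $\epsilon_j$. It also shows that the $O(\epsilon_j^2)$ term in that theorem can be dropped.

### 4.3 Comparison with Earlier Proofs

**The original argument.** The proof in [4] rests on four preliminary theorems about the projective metric. The first three have counterparts above. Inequality (4) does the work of their Theorem 3, with a sum of two linear inequalities in place of logarithms and mediants. The cancellation in (5) does the work of their Theorems 1 and 2.

The substantive difference is that we do not prove or use the coordinatewise estimate behind their Theorem 4. That argument uses normalization to place every ratio $\hat{\mathbf p}_t/\mathbf p_t$ in $[e^{-\epsilon},e^{\epsilon}]$, sums the absolute deviations, and applies Scheffé's identity. Reading the result as a probability of disagreement then calls for the maximal coupling theorem. Here all of these steps are replaced by the observation that two positive numbers with product at least $\lambda^2$ cannot both be below $\lambda$, followed by a coin flip.

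**The choice of direction.** It is essential to leave the direction in (6) open. Take $\mathbf v=(1,2)$, $\hat{\mathbf v}=(2,1)$, $\mathbf h=0$ and $\mathbf a_d\mathbf b_w=(s,1)$. Then $\lambda=1/2$, and

$$\min_t\frac{\mathbf p_t}{\hat{\mathbf p}_t}=\frac{s+2}{2(2s+1)},\qquad\qquad \min_t\frac{\hat{\mathbf p}_t}{\mathbf p_t}=\frac{2s+1}{2(s+2)}.$$

The first alternative in (6) holds only for $s\le1$, and the second only for $s\ge1$. At $s=1$ both are tight, so the weight $\lambda$ cannot be increased. Letting $s\to\infty$ or $s\to0$ shows that a direction fixed in advance guarantees only the weight $\lambda^2=e^{-\epsilon}$. The resulting error bound $1-e^{-\epsilon}$ would be weaker than that of [4] whenever $0<\epsilon<\log2$.

**The optimal constant.** Reeb et al. [8, Proposition 7] show that distributions at projective distance at most $\epsilon$ satisfy

$$\tfrac12\|\mathbf p-\hat{\mathbf p}\|_1\le\tanh(\epsilon/4)=\frac{1-\lambda}{1+\lambda}.$$

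By (5) this applies to (1). It improves on (3) by the factor $1+\lambda\le2$, so we claim no new inequality between metrics. As a route to the theorem of [4], however, it is longer. One still needs (4) and (5). One must then bound the distance in terms of both extreme likelihood ratios, by an explicit decomposition [8] or by convexity [10], [11], and maximize the resulting expression. The proof in [9] instead maximizes over the vertices of a projective ball. The proof of Theorem 1 involves no optimization.

## 5 Conclusion

The per-step error bound for AD-LDA has a simple explanation: at every step, one of the two sampling distributions is a mixture that puts weight $e^{-\epsilon_j/2}$ on the other. Which one it is may change from token to token, but the weight is the same throughout a block and is determined by a quantity the algorithm already reports. As in [4], the guarantee concerns one step given the preceding samples. It does not address the accumulation of errors or the stationary distribution of the parallel chain.
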